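\documentclass[11pt]{article}

\usepackage[in]{fullpage}
\usepackage{times}
\usepackage{amsmath,amssymb}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\s}{\mathbb{S}}
\renewcommand{\u}{\mathbf{u}}
\renewcommand{\v}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\htheta}{\hat{\btheta}}
\newcommand{\hDelta}{\hat{\Delta}}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\proof}{\medskip\noindent{\itshape Proof:}\hspace*{1em}}
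\newcommand{\qed}{\nolinebreak\hspace*{\fill}\rule{5pt}{5pt}\medskip}

\title{Generalized Dantzig Selector:\\
Statistical Recovery from a Single Gaussian Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the recovery theorem of Chatterjee, Chen and Banerjee for the Generalized Dantzig Selector (GDS). It covers every norm and gives the original error bound, with the same constant and sample size threshold. The known proof rests on two separate theorems, Gordon's min-max inequality and Gaussian concentration. We replace both by one first-order argument: along a rotation of the Gaussian variables, a term is less likely to attain the maximum when its velocity is large. No comparison inequality, smoothed maximum or integration by parts is needed. The original statement leaves three qualifications implicit, one of them concerning the constants in its probability bound. We make them explicit and show, using the $L_2$ norm, that none can be dropped.
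\end{abstract}

\section{Introduction}

The Dantzig Selector~\cite{birt09,ct07} estimates a sparse vector by minimizing the $L_1$ norm while keeping the residual nearly uncorrelated with the design. Chatterjee, Chen and Banerjee~\cite{ccb14} extended it to an arbitrary norm $\cR(\cdot)$ on $\R^p$, with dual norm $\cR^*(\cdot)$. Given $\bX\in\R^{n\times p}$ and observations $\y=\bX\btheta^*+\w$, their Generalized Dantzig Selector (GDS) is
\begin{equation}
\htheta\in\argmin_{\btheta\in\R^p}~\cR(\btheta)
\qquad\text{s.t.}\qquad
\cR^*\big(\bX^T(\y-\bX\btheta)\big)\le\lambda_p~.
\label{eq:gds}
\end{equation}
Their main result~\cite[Theorem 1]{ccb14} bounds $\|\htheta-\btheta^*\|_2$ for a Gaussian design in terms of two Gaussian widths.

The deterministic part of that result takes a few lines, and we keep it unchanged. The difficulty is to bound $\|\bX\u\|_2$ from below, uniformly over all possible error directions $\u$. For this, \cite{ccb14} follows \cite{crpw12} in quoting Gordon's theorem~\cite{gord85,gord88} for the mean and Gaussian concentration for the tail. Gordon's theorem remains the standard tool~\cite{bss26,fora13}. It comes from a min-max comparison of doubly indexed Gaussian processes, whose usual proof involves a smoothing step, a second-order interpolation formula~\cite{kaha86}, and a sign analysis of mixed derivatives and covariances. Chaining~\cite{bcfs15,chba16} and small-ball arguments~\cite{trop15} apply to more general designs, but they lose constant factors and so do not reach the threshold of~\cite{ccb14}.

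The closest earlier work is that of Khaoulani~\cite{khao92} and Stojnic~\cite{stoj16}. They remove the second index by interpolating $\max_\u f(\bX\u)$ directly, for Lipschitz $f$ and for $f=\pm\|\cdot\|_2$ respectively, and we use their interpolation path. Both smooth the maximum and carry out a second-order calculation. The outcome is a comparison inequality, so concentration must still be supplied separately.

In this paper, we show that the Maurey--Pisier proof of concentration~\cite{pisi86} can do the whole job once a single observation is added. Along the path, the velocity of each term in the maximum is conditionally a centered Gaussian variable, and the term is the largest exactly when this variable lies below a threshold. The exponential moments of the velocity of the maximum are therefore at most those of a Gaussian, which is all that the Maurey--Pisier argument needs. One calculation with first derivatives then controls both the design and the noise.

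Regressing on the velocity and appealing to monotonicity is a known way to determine the sign of a mean derivative in comparison theorems; see \cite[Section 3.3]{leta91}, and the related geometric reduction of Maurer used in \cite[Appendix B]{amlo14}. The step that we have not found elsewhere is to apply it along a direction depending on $\nabla f$, and to exponential moments, so that comparison and concentration become one argument. The contribution is this proof. The inequality it yields follows from known results.

Section~\ref{sec:general} states the Gaussian inequality and the recovery theorem. Section~\ref{sec:l2} uses the $L_2$ norm to show why the theorem has to be read as we state it, and Section~\ref{sec:conc} concludes. The proofs are in the appendices, of which Appendices~\ref{app:lemma} and~\ref{app:theo} form the entire proof of the theorem.

\section{General Statistical Recovery Guarantees}
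\label{sec:general}

Throughout, $\bX$ has i.i.d.\ $\cN(0,1)$ entries, $\w,\bh\sim\cN(0,I_n)$ and $\g\sim\cN(0,I_p)$, and all four are independent. This is the noise model used in the analysis of~\cite{ccb14}. The Gaussian width of $K\subseteq\R^p$ is $\omega(K)=\E\sup_{\u\in K}\langle\g,\u\rangle$. We write $\ell_n=\E\|\bh\|_2$. Then $n/2\le\ell_n^2\le n$, by $\|\bh\|_2\ge\|\bh\|_1/\sqrt n$ and Jensen's inequality. Lipschitz constants refer to the $L_2$ norm.

\subsection{A Uniform Tail Bound using Rotation}

All of the probabilistic estimates come from the following lemma.

\begin{lemm}
\label{lem:tail}
Let $K\subseteq\s^{p-1}$ be nonempty and let $f:\R^n\to\R$ be $1$-Lipschitz. For every $\tau\ge0$,
\begin{equation}
\P\Big(\sup_{\u\in K}f(\bX\u)\ge\E f(\bh)+\omega(K)+\tau\Big)\le e^{-\tau^2/\pi^2}~.
\label{eq:tail}
\end{equation}
\end{lemm}

\noindent{\bf Remark:} For $f=-\|\cdot\|_2$, this is Gordon's lower bound on $\inf_{\u\in K}\|\bX\u\|_2$. When $K$ is a single point, $\omega(K)=0$ and it is Gaussian concentration. Combining~\cite{khao92} with the sharp concentration inequality gives $2$ in place of $\pi^2$. The larger constant is the price of the short proof. It does not enter the error bound below, and affects only the constant $\eta_2$, which \cite{ccb14} leaves unspecified.

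\subsection{Statistical Recovery for an Arbitrary Norm}

We follow the notation of~\cite{ccb14}. Let $\Omega_\cR=\{\u:\cR(\u)\le1\}$ be the unit ball, and let
\[
\cT_\cR(\btheta^*)=\text{cone}\big\{\Delta\in\R^p:\cR(\btheta^*+\Delta)\le\cR(\btheta^*)\big\}
\]
be the error cone. We take $\btheta^*\neq0$, so that the cone is nontrivial; if $\btheta^*=0$, recovery is exact whenever $\btheta^*$ is feasible. The gain, the norm compatibility factor and the radius of the unit ball are
\[
\kappa_\cL=\frac1n\Big(\ell_n-\omega\big(\cT_\cR(\btheta^*)\cap\s^{p-1}\big)\Big)^2,\qquad
\Psi_\cR=\sup_{0\neq\Delta\in\cT_\cR(\btheta^*)}\frac{\cR(\Delta)}{\|\Delta\|_2}~,\qquad
\rho=\max_{\u\in\Omega_\cR}\|\u\|_2~.
\]

\begin{theo}
\label{theo:main}
Assume $\ell_n>\omega(\cT_\cR(\btheta^*)\cap\s^{p-1})$, and let $\lambda_p=c\,\E[\cR^*(\bX^T\w)]$ for any $c>1$. Then every solution of~\eqref{eq:gds} satisfies
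\begin{equation}
\|\htheta-\btheta^*\|_2\le\frac{4c\,\Psi_\cR\,\omega(\Omega_\cR)}{\kappa_\cL\sqrt n}~,
\label{eq:bound}
\end{equation}
except on an event of probability at most
\begin{equation}
\exp\Big(-\frac{\kappa_\cL n}{16\pi^2}\Big)
+\exp\Big(-\frac{(\sqrt c-1)^2\ell_n^2}{\pi^2}\Big)
+\exp\Big(-\frac{(\sqrt c-1)^2\omega(\Omega_\cR)^2}{\pi^2\rho^2}\Big)~.
\label{eq:prob}
\end{equation}
In particular, \eqref{eq:bound} holds with probability at least $1-\eta_1\exp(-\eta_2n)$, where
\begin{equation}
\eta_1=3~,\qquad
\eta_2=\frac1{\pi^2}\min\Big\{\frac{\kappa_\cL}{16},~\frac{(\sqrt c-1)^2}{2},~\frac{(\sqrt c-1)^2\omega(\Omega_\cR)^2}{\rho^2n}\Big\}~.
\label{eq:eta}
\end{equation}
\end{theo}

\noindent{\bf Remark:} This is Theorem 1 of~\cite{ccb14}, with three features of its proof written into the statement.
\begin{enumerate}
\item[(a)] The original asks for $\lambda_p\ge c\,\E[\cR^*(\bX^T\w)]$, but its last step uses equality. Larger values of $\lambda_p$ are covered by taking $c$ to be the actual ratio.
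\item[(b)] The original condition $\kappa_\cL>0$ must mean that the difference being squared is positive.
\item[(c)] The original calls $\eta_2$ a constant. Its proof has three failure terms, with exponents proportional to $\kappa_\cL n$, $\ell_n^2$ and $\omega(\Omega_\cR)^2$ as in~\eqref{eq:prob}, and absorbs them into $\eta_1\exp(-\eta_2n)$. Thus $\eta_2$ depends on $\kappa_\cL$ and $\omega(\Omega_\cR)^2/n$ there too. That proof also tacitly takes $\rho=1$, which can be arranged by rescaling $\cR$.
\end{enumerate}
Section~\ref{sec:l2} shows that the statement is false without (a) or (b), and false if $\eta_1,\eta_2$ are required to be independent of $n$.

\paragraph{Example: $L_1$-norm Dantzig Selector}
Let $\cR=\|\cdot\|_1$ and let $\btheta^*$ have $s$ nonzero entries. Then $\rho=1$, and the standard estimates are $\Psi_\cR\le2\sqrt s$, $\omega(\Omega_\cR)\le\sqrt{2\log(2p)}$ and, from~\cite{crpw12}, $\omega(\cT_\cR(\btheta^*)\cap\s^{p-1})^2\le2s\log(p/s)+\frac54s$. For $n\ge16s\log(p/s)+10s$ we get $\kappa_\cL\ge1/8$. For fixed $c$, the bound~\eqref{eq:bound} then has the familiar order $\sqrt{s\log(2p)/n}$ of~\cite{birt09,ct07}.

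\section{Dantzig Selection with the $L_2$ norm}
\label{sec:l2}

We now take $\cR=\|\cdot\|_2$, which is the $k$-support norm of~\cite{ccb14} with $k=p$. Here $\cT_\cR(\btheta^*)\cap\s^{p-1}$ is an open hemisphere, so that, with $\ell_0=0$,
\begin{equation}
\Psi_\cR=\rho=1~,\qquad\omega(\Omega_\cR)=\ell_p~,\qquad
\ell_{p-1}\le\omega\big(\cT_\cR(\btheta^*)\cap\s^{p-1}\big)\le\ell_p~.
\label{eq:l2}
\end{equation}
The right side of~\eqref{eq:bound} becomes $B=4c\ell_p/(\kappa_\cL\sqrt n)$, which does not depend on $\btheta^*$. The next result justifies the three qualifications above. It is not used in proving Theorem~\ref{theo:main}.

\begin{prop}
\label{prop:l2}
Let $\cR=\|\cdot\|_2$, fix $c>1$, and put $P=\P(\|\htheta-\btheta^*\|_2>B)$.
\begin{enumerate}
\item[(a)] If $n>p$ and $\|\btheta^*\|_2>B$, then $P\to1$ as $\lambda_p\to\infty$.
\item[(b)] If $p\ge n+2$ and $\lambda_p=c\,\E\|\bX^T\w\|_2$, then $\kappa_\cL>0$, yet $P\to1$ as $\btheta^*$ tends to infinity along a ray.
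\item[(c)] If $p$ and $\btheta^*$ are fixed and $\lambda_p=c\,\E\|\bX^T\w\|_2$, then
$\liminf_{n\to\infty}P\ge\P(\|\g\|_2>5c\ell_p)>0$.
\end{enumerate}
\end{prop}

\noindent{\bf Remark:} Keeping one coordinate of $\g$ shows that the lower bound in (c) is at least $\exp(-Cc^2\ell_p^2)$ for an absolute constant $C$. Hence, for $c\ge2$, the last exponent in~\eqref{eq:prob} cannot be improved in general by more than a constant factor.

\section{Conclusions}
\label{sec:conc}

The recovery guarantee for the GDS follows from H\"older's inequality and three applications of one tail bound. That bound needs only a rotation, Jensen's inequality, and the fact that conditioning a real random variable to be small lowers its exponential moments. The argument preserves the exact gain $\kappa_\cL$, and so applies as soon as $\ell_n$ exceeds the width of the set of error directions.

\appendix

\section{Proof of Lemma~\ref{lem:tail}}
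\label{app:lemma}

{\bf Statement of Lemma:} \textit{For nonempty $K\subseteq\s^{p-1}$, $1$-Lipschitz $f$ and $\tau\ge0$, the probability that $\sup_{\u\in K}f(\bX\u)\ge\E f(\bh)+\omega(K)+\tau$ is at most $e^{-\tau^2/\pi^2}$.}

\proof
By Markov's inequality with $\beta=2\tau/\pi^2$, it suffices to prove
\begin{equation}
\E\exp\Big(\beta\Big[\sup_{\u\in K}f(\bX\u)-\E f(\bh)-\omega(K)\Big]\Big)\le e^{\pi^2\beta^2/4}\qquad\text{for all }\beta\ge0~.
\label{eq:mgf}
\end{equation}
We may assume that $K$ is finite, by monotone convergence along a countable dense subset. We may also assume that $f$ is smooth, since it is a uniform limit of smooth $1$-Lipschitz functions. For $t\in[0,\pi/2]$ and $\u\in K$, define
\[
Y_\u(t)=(\sin t)\,\bX\u+(\cos t)\,\bh~,\qquad
Z_\u(t)=f(Y_\u(t))+(\cos t)\langle\g,\u\rangle~,\qquad
M(t)=\max_{\u\in K}Z_\u(t)~.
\]

\noindent{\bf Velocity of one term:}
Fix $t\in(0,\pi/2)$ and $\u\in K$. Write $a=\sin t$, $b=\cos t$ and $\bq=\nabla f(Y_\u)$, so that $\|\bq\|_2\le1$. Regard $G=(\bX,\bh,\g)$ as one standard Gaussian vector. By the chain rule,
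\[
Z_\u'(t)=\langle\bq,\,b\bX\u-a\bh\rangle-a\langle\g,\u\rangle=\langle G,D\rangle~,
\qquad\text{where}\quad D=(b\,\bq\u^T,\,-a\bq,\,-a\u)~,
\]
and $0<\|D\|_2^2=\|\bq\|_2^2+a^2\le2$.

For $\v\in K$ let $\delta_\v=ab(1-\langle\u,\v\rangle)\ge0$. Replacing $G$ by $G+rD$, with $r\ge0$, has the effect
\[
Y_\v~\longmapsto~Y_\v-r\delta_\v\bq~,\qquad\qquad
b\langle\g,\v-\u\rangle~\longmapsto~b\langle\g,\v-\u\rangle+r\delta_\v~.
\]
Thus $Y_\u$ does not move, as $\delta_\u=0$, and $f(Y_\v)$ drops by at most $r\delta_\v$. It follows that
\begin{equation}
Z_\v-Z_\u=f(Y_\v)-f(Y_\u)+b\langle\g,\v-\u\rangle\quad\text{does not decrease as $G$ moves in direction $D$.}
\label{eq:mono}
\end{equation}

\noindent{\bf Velocity of the maximum:}
Let $A_\u$ be the event that $Z_\v(t)<Z_\u(t)$ for all $\v\in K\setminus\{\u\}$. Condition on $Y_\u$. This fixes $D$, and the projection of $G$ onto the kernel of the linear map $G\mapsto Y_\u$ remains standard Gaussian. We have just seen that $D$ lies in this kernel. So, after conditioning also on the component of $G$ orthogonal to $D$, the only randomness left is
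\[
\xi=\langle G,D\rangle=Z_\u'(t)\sim\cN(0,\|D\|_2^2)~.
\]
By~\eqref{eq:mono}, the indicator of $A_\u$ is a nonincreasing function of $\xi$. That is, $A_\u$ says that $\xi$ lies below some threshold, possibly infinite. Conditioning on such an event can only lower the mean of $e^{\beta\xi}$, which is $e^{\beta^2\|D\|_2^2/2}\le e^{\beta^2}$. Averaging over the conditioned variables gives
\[
\E\big[e^{\beta Z_\u'(t)}\,\mathbf 1_{A_\u}\big]\le e^{\beta^2}\,\P(A_\u)~.
\]
Ties have probability zero, since for $\v\neq\u$ the difference $Z_\v-Z_\u$ is a nondegenerate Gaussian given $(\bX,\bh)$. Hence almost surely exactly one $A_\u$ occurs, and on it $M'(t)$ exists and equals $Z_\u'(t)$. Summing over $\u$ yields
\begin{equation}
\E\,e^{\beta M'(t)}\le e^{\beta^2}\qquad\text{for all }\beta\ge0,~t\in(0,\pi/2)~.
\label{eq:velocity}
\end{equation}

\noindent{\bf Integrating along the rotation:}
The variable $M(0)=f(\bh)+\max_{\u\in K}\langle\g,\u\rangle$ has mean $\E f(\bh)+\omega(K)$, and is independent of $M(\pi/2)=\max_{\u\in K}f(\bX\u)$. As a maximum of finitely many smooth functions, $M$ is Lipschitz in $t$, so $M(\pi/2)-M(0)=\int_0^{\pi/2}M'(t)\,dt$. Applying Jensen's inequality first to $M(0)$ and then to this integral, and using~\eqref{eq:velocity}, we obtain
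\[
\E\,e^{\beta[M(\pi/2)-\E M(0)]}
\le\E\,e^{\beta[M(\pi/2)-M(0)]}
\le\frac2\pi\int_0^{\pi/2}\E\,e^{(\pi\beta/2)M'(t)}\,dt
\le e^{\pi^2\beta^2/4}~.
\]
This is~\eqref{eq:mgf}. \qed

\section{Proof of Theorem~\ref{theo:main}}
\label{app:theo}

{\bf Statement of Theorem:} \textit{If $\ell_n>\omega(\cT_\cR(\btheta^*)\cap\s^{p-1})$ and $\lambda_p=c\,\E[\cR^*(\bX^T\w)]$ with $c>1$, then $\|\htheta-\btheta^*\|_2\le4c\Psi_\cR\omega(\Omega_\cR)/(\kappa_\cL\sqrt n)$, with failure probability at most~\eqref{eq:prob}.}

\proof
Let $K=\cT_\cR(\btheta^*)\cap\s^{p-1}$ and $d=\ell_n-\omega(K)>0$, so that $d^2=\kappa_\cL n$. Given $\w$, the vector $\z=\bX^T\w/\|\w\|_2$ is standard Gaussian. The function $\cR^*(\z)=\sup_{\u\in\Omega_\cR}\langle\z,\u\rangle$ is $\rho$-Lipschitz and has mean $\omega(\Omega_\cR)$. In particular, $\lambda_p=c\,\ell_n\omega(\Omega_\cR)$.

Apply Lemma~\ref{lem:tail} to $K$ with $f=-\|\cdot\|_2$ and $\tau=d/4$. Apply its one-point case to $\|\w\|_2$ with $\tau=(\sqrt c-1)\ell_n$, and, in dimension $p$, to $\cR^*(\z)/\rho$ with $\tau=(\sqrt c-1)\omega(\Omega_\cR)/\rho$. Outside an event of probability at most~\eqref{eq:prob}, we get
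\[
\inf_{\u\in K}\|\bX\u\|_2\ge\tfrac34d~,\qquad
\|\w\|_2\le\sqrt c\,\ell_n~,\qquad
\cR^*(\z)\le\sqrt c\,\omega(\Omega_\cR)~.
\]

We finish with the deterministic argument of~\cite{ccb14}. The last two bounds give $\cR^*(\bX^T\w)\le\lambda_p$, so $\btheta^*$ is feasible for~\eqref{eq:gds}. Hence $\cR(\htheta)\le\cR(\btheta^*)$, and $\hDelta=\htheta-\btheta^*$ lies in $\cT_\cR(\btheta^*)$. Since both points are feasible, the triangle inequality gives $\cR^*(\bX^T\bX\hDelta)\le2\lambda_p$. As $(3/4)^2>1/2$,
\[
\frac{\kappa_\cL n}{2}\|\hDelta\|_2^2
\le\|\bX\hDelta\|_2^2
=\langle\hDelta,\bX^T\bX\hDelta\rangle
\le2\lambda_p\,\cR(\hDelta)
\le2\lambda_p\Psi_\cR\|\hDelta\|_2~.
\]
Therefore $\|\hDelta\|_2\le4\lambda_p\Psi_\cR/(\kappa_\cL n)$, and $\lambda_p\le c\sqrt n\,\omega(\Omega_\cR)$ gives~\eqref{eq:bound}. The constants~\eqref{eq:eta} follow from~\eqref{eq:prob} and $\ell_n^2\ge n/2$. \qed

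\section{Proof of Proposition~\ref{prop:l2}}

{\bf Statement of Proposition:} \textit{For $\cR=\|\cdot\|_2$, the probability $P$ that the error exceeds $B$ tends to $1$ in settings (a) and (b), and has lower limit at least $\P(\|\g\|_2>5c\ell_p)$ in setting (c).}

\proof
(a) As $\lambda_p\to\infty$, the origin is feasible with probability tending to $1$. In that case $\htheta=0$, and the error is $\|\btheta^*\|_2>B$.

(b) By~\eqref{eq:l2}, the width of the hemisphere is at least $\ell_{n+1}>\ell_n$, so $\kappa_\cL>0$. Projection onto the row space of $\bX$ preserves feasibility and strictly shortens any vector outside that space. Hence $\htheta$ lies in the row space, and the error is at least the length of the projection of $\btheta^*$ onto $\ker\bX$. This length is almost surely positive and grows linearly along the ray, while $B$ stays fixed.

(c) With $\z$ and $\hDelta$ as in Appendix~\ref{app:theo}, feasibility of $\htheta$ reads $\|\bX^T\w-\bX^T\bX\hDelta\|_2\le c\ell_n\ell_p$. Consequently
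\[
\Big\|\frac1n\bX^T\bX\Big\|_{\rm op}\cdot\sqrt n\,\|\hDelta\|_2\ge\frac{\|\w\|_2}{\sqrt n}\,\|\z\|_2-c\ell_p~.
\]
By the law of large numbers, both $\|\frac1n\bX^T\bX\|_{\rm op}$ and $\|\w\|_2/\sqrt n$ tend to $1$ in probability. By~\eqref{eq:l2}, $\kappa_\cL\to1$, so $\sqrt n\,B\to4c\ell_p$. Since $\z\sim\cN(0,I_p)$ for every $n$, we get $\liminf_nP\ge\P(\|\g\|_2>5c\ell_p)$. \qed

\end{document}
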